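# A Short Convergence Proof for the Primal-Dual Stochastic Hybrid Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Tinoco De Rubira and Hug for the primal-dual stochastic hybrid approximation algorithm. The theorem concerns convex problems with expected-value constraints on a compact set, and states that, almost surely, a subsequence of the primal iterates converges to an optimal point. The original hypotheses are kept. They include bounded samples, a regularity condition on multipliers, and a bounded-drift condition. The proof collects the iterates, slope corrections and regularized solutions in one slowly moving state, and expands the Lyapunov function once, to first order, in that state. A single value of the regularization parameter suffices, so no diagonal argument is needed. If the initial function approximations also have Lipschitz derivatives, the distance from the iterates to the optimal set is shown to tend to zero almost surely.

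**Keywords** Stochastic Hybrid Approximation · Expected-Value Constraints · Proximal Map · Almost-Sure Convergence

## 1 Introduction

Planning under uncertainty often means minimizing one expectation while keeping others below given limits. A power system operator, for instance, may want the generation schedule of least expected cost among those with an acceptable risk of expensive real-time corrections [1]. The expectations in such problems can rarely be evaluated exactly, so algorithms rely on samples.

Samples can be used in two ways. *External-sampling* methods draw them in advance and solve the resulting deterministic problem. *Internal-sampling* methods draw them as the iterations proceed. The best-known methods of the second kind are the stochastic approximation algorithms, which go back to Robbins and Monro [2] and are treated at length in [3].

The stochastic hybrid approximation algorithm of Cheung and Powell [4] is an internal-sampling method that repeatedly minimizes a deterministic model and corrects its slope with a sampled subgradient. In [1], Tinoco De Rubira and Hug extend it to expected-value constraints by modeling the Lagrangian and updating the multipliers by stochastic ascent. They show that, under five assumptions, a subsequence of the primal iterates converges almost surely to an optimal point. Their proof, which to our knowledge is the only existing one, uses six lemmas and a corollary. It estimates the increments of a Lyapunov sequence through a chain of rearrangements, and ends with a diagonal argument over a vanishing regularization parameter.

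In this work, the same theorem is proved using two observations. First, the Lyapunov sequence is obtained by evaluating one fixed, continuously differentiable function along a slowly moving state. Its first-order expansion consists of the three drift terms of [1] and of terms controlled directly by the definition of the algorithm. Second, the regularized solution is a proximal point, and the fixed points of a proximal map are exactly optimal for every value of the parameter. The parameter can therefore stay fixed.

The regularized problem, the Lyapunov sequence, the averaging bound on the slopes and the comparison with a saddle point are taken from [1], which builds on [4]. Expanding a Lyapunov function is a standard technique in stochastic approximation [3]. Lemma 1 below is a standard perturbation bound [5], and the properties of the proximal map are classical [6]. The distance to a proximal point with fixed parameter also serves as the measure of progress in [7]. No result of [1] is assumed.

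Section 2 states the problem. Section 3 gives the algorithm and the proof, followed by two consequences and a comparison with the original argument. Section 4 concludes.

## 2 General Problem

The problem of interest is

$$
\underset{x\in\mathscr X}{\text{minimize}}\quad \mathscr F(x):=\mathbb E[F(x,w)]
\qquad\text{subject to}\quad \mathscr G(x):=\mathbb E[G(x,w)]\le 0. \tag{1}
$$

Here $\mathscr X\subset\mathbb R^n$ is compact and convex, and the random vector $w$ takes values in a compact set $\Omega$. For every $w$, the function $F(\cdot,w)$ and the $m$ components of $G(\cdot,w)$ are convex. All functions are continuous on $\mathscr X$, and Slater's condition holds. The feasible set $\mathscr C$ is thus nonempty, compact and convex.

The exact and sampled Lagrangians are

$$
\mathscr L(x,\lambda):=\mathscr F(x)+\lambda^T\mathscr G(x),\qquad
L(x,\lambda,w):=F(x,w)+\lambda^TG(x,w).
$$

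The box $\Lambda:=[0,\lambda^{\max}]^m$ contains a dual optimal point. Vector norms are Euclidean and matrix norms are Frobenius. Gradients of Lagrangians are taken in $x$.

## 3 Primal-Dual Stochastic Hybrid Approximation Algorithm

Starting from $\lambda_0\in\Lambda$ and deterministic approximations $\mathscr F_0$ and $\mathscr G_0$, the algorithm of [1] computes, for $k\in\mathbb Z_+$,

$$
x_k=\arg\min\{\mathscr L_k(x,\lambda_k)\mid x\in\mathscr X\}, \tag{2a}
$$

$$
\lambda_{k+1}=\Pi_\Lambda(\lambda_k+\alpha_k\hat G_k), \tag{2b}
$$

$$
\mathscr F_{k+1}(x)=\mathscr F_k(x)+\alpha_k\big(\hat g_k-\nabla\mathscr F_k(x_k)\big)^Tx, \tag{2c}
$$

$$
\mathscr G_{k+1}(x)=\mathscr G_k(x)+\alpha_k\big(\hat J_k-J_k(x_k)\big)x. \tag{2d}
$$

In these steps, $\mathscr L_k(x,\lambda):=\mathscr F_k(x)+\lambda^T\mathscr G_k(x)$, $J_k$ is the Jacobian of $\mathscr G_k$, and $\Pi_\Lambda$ is the projection onto $\Lambda$. The $w_k$ are independent copies of $w$, and $\hat G_k:=G(x_k,w_k)$. The vector $\hat g_k$ and the rows of $\hat J_k$ are subgradients at $x_k$ of $F(\cdot,w_k)$ and of the components of $G(\cdot,w_k)$, respectively.

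### 3.1 Convergence

For $\sigma>0$, let $(x_k^\sigma,\lambda_k^\sigma)$ be a primal-dual solution of

$$
\underset{x\in\mathscr X}{\text{minimize}}\quad \mathscr F(x)+\frac\sigma2\|x-x_k\|^2
\qquad\text{subject to}\quad \mathscr G(x)\le0. \tag{3}
$$

The five assumptions of [1] are the following.

**Assumption 1 (Initial Function Approximations)** *On $\mathscr X$, both $\mathscr F_0$ and $\mathscr G_0$ are continuously differentiable, $\mathscr F_0$ is strongly convex, and each component of $\mathscr G_0$ is convex.*

**Assumption 2 (Sampled Subgradients)** *One constant bounds all $\hat g_k$ and $\hat J_k$.*

**Assumption 3 (Step Lengths)** *Each $\alpha_k$ is in $(0,1)$, the series $\sum_k\alpha_k$ diverges almost surely, and $\sum_k\mathbb E[\alpha_k^2]<\infty$.*

**Assumption 4 (Approximate Dual Solutions)** *Every $\sigma>0$ admits an $M$ such that, for all $k$,*

$$
\|\lambda_{k+1}^\sigma-\lambda_k^\sigma\|\le M\big(\|x_{k+1}-x_k\|+\|x_{k+1}^\sigma-x_k^\sigma\|\big).
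$$

*If $\sigma$ is sufficiently small, all $\lambda_k^\sigma$ belong to $\Lambda$.*

**Assumption 5 (Drift)** *If $\sigma$ is sufficiently small, then almost surely each of the sums*

$$
\sum_{k=0}^K\Gamma_k^T(\lambda_{k+1}-\lambda_k),\qquad
\sum_{k=0}^K\Psi_k^T(\lambda_{k+1}^\sigma-\lambda_k^\sigma),\qquad
\sum_{k=0}^K\Upsilon_k^T(x_{k+1}^\sigma-x_k^\sigma)
$$

*is bounded above in $K$, where*

$$
\Gamma_k:=\mathscr G_k(x_k^\sigma)-\mathscr G_k(x_k),\qquad
\Psi_k:=\lambda_k^\sigma-\lambda_k,\qquad
\Upsilon_k:=\nabla\mathscr L_k(x_k^\sigma,\lambda_k).
$$

Three conventions on which the proof in [1] relies are also adopted here.

- The box $\Lambda$ is closed. In [1] it is written with a strict upper bound, but is projected onto and treated as compact.
- The samples $\hat G_k$ are uniformly bounded, as is the case when $G$ is continuous on $\mathscr X\times\Omega$.
- The quantities $\alpha_k$, $x_k$, $\lambda_k$ and $\lambda_k^\sigma$ are determined by the history $\mathscr W_{k-1}$ that precedes the draw of $w_k$, and $w_k$ is independent of this history.

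From now on, *one* value of $\sigma$, small enough for Assumptions 4 and 5, is fixed. Write $z_k:=x_k^\sigma$ and $\mu_k:=\lambda_k^\sigma$, and let $\Delta a_k:=a_{k+1}-a_k$ for any sequence. The total drift at iteration $k$ is

$$
D_k:=\Gamma_k^T\Delta\lambda_k+\Psi_k^T\Delta\mu_k+\Upsilon_k^T\Delta z_k.
$$

By (3), $z_k=P(x_k)$, where $P$ is the proximal map

$$
P(x):=\arg\min\Big\{\mathscr F(y)+\frac\sigma2\|y-x\|^2\ \Big|\ y\in\mathscr C\Big\}.
$$

By (2c) and (2d), $\mathscr F_k(x)=\mathscr F_0(x)+r_k^Tx$ and $\mathscr G_k(x)=\mathscr G_0(x)+R_kx$, with $r_0=0$ and $R_0=0$. The *state* is defined as

$$
s_k:=(x_k,z_k,\lambda_k,\mu_k,r_k,R_k).
$$

Assumption 3 implies that $\sum_k\alpha_k^2<\infty$, and hence $\alpha_k\to0$, almost surely. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a fixed sample path on which this holds.

**Lemma 1** *Let $f$ be $c$-strongly convex and $d$ be $\ell$-Lipschitz on a convex set. If $y$ minimizes $f$ and $y'$ minimizes $f+d$ on that set, then $\|y'-y\|\le2\ell/c$. In particular, $P$ is $2$-Lipschitz.*

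*Proof* The optimality of $y$ and of $y'$ gives

$$
\frac c2\|y'-y\|^2\le f(y')-f(y)\le d(y)-d(y')\le\ell\|y'-y\|.
$$

In the definition of $P$, replacing $x$ with $x'$ adds an affine function of slope $\sigma(x-x')$ to a $\sigma$-strongly convex one. □

**Lemma 2** *The states $s_k$ are bounded, and $\Delta s_k=O(\alpha_k)$.*

*Proof* Steps (2c) and (2d) read

$$
r_{k+1}=(1-\alpha_k)r_k+\alpha_k\big(\hat g_k-\nabla\mathscr F_0(x_k)\big),\qquad
R_{k+1}=(1-\alpha_k)R_k+\alpha_k\big(\hat J_k-J_0(x_k)\big).
$$

Thus $r_k$ and $R_k$ are convex combinations of uniformly bounded terms, so they are bounded and have increments $O(\alpha_k)$. The other components of $s_k$ lie in $\mathscr X$ or $\Lambda$, and $\|\Delta\lambda_k\|\le\alpha_k\|\hat G_k\|$. Consequently,

$$
\nabla\mathscr L_k(x,\lambda_k)=\nabla\mathscr F_0(x)+r_k+(J_0(x)+R_k)^T\lambda_k
$$

changes by $O(\alpha_k)$ from iteration $k$ to $k+1$, uniformly in $x\in\mathscr X$. Since $\lambda_k\ge0$, each $\mathscr L_k(\cdot,\lambda_k)$ inherits the strong convexity constant of $\mathscr F_0$. Lemma 1 gives $\Delta x_k=O(\alpha_k)$ and then $\Delta z_k=O(\alpha_k)$. Assumption 4 gives $\Delta\mu_k=O(\alpha_k)$. □

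**Lemma 3** *Let $\xi_k:=\hat g_k+\hat J_k^T\lambda_k$ and $u_k:=\xi_k^T(x_k-z_k)+\Psi_k^T\hat G_k$. Almost surely, there are a bounded sequence $T_k$ and errors $\varepsilon_k=o(\alpha_k)$ such that*

$$
\Delta T_k\le D_k-\alpha_ku_k+\varepsilon_k. \tag{4}
$$

*Proof* Set $T_k:=V(s_k)$, where

$$
V(x,z,\lambda,\mu,r,R):=\mathscr F_0(z)-\mathscr F_0(x)+\lambda^T\big(\mathscr G_0(z)-\mathscr G_0(x)\big)+(r+R^T\lambda)^T(z-x)+\frac12\|\lambda-\mu\|^2.
$$

By Lemma 2, the states lie in a compact convex set on which $V$ is bounded and $\nabla V$ is uniformly continuous. Hence $\Delta T_k=\langle\nabla V(s_k),\Delta s_k\rangle+o(\alpha_k)$.

Let $p_k:=\nabla\mathscr L_k(x_k,\lambda_k)$. The partial gradients of $V$ at $s_k$ with respect to $x$, $z$, $\lambda$ and $\mu$ are $-p_k$, $\Upsilon_k$, $\Gamma_k-\Psi_k$ and $\Psi_k$. The variables $r$ and $R$ contribute $(\Delta r_k+\Delta R_k^T\lambda_k)^T(z_k-x_k)$, which equals $\alpha_k(\xi_k-p_k)^T(z_k-x_k)$ by (2c) and (2d). Therefore

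$$
\Delta T_k=D_k-p_k^T\Delta x_k+\alpha_k(\xi_k-p_k)^T(z_k-x_k)-\Psi_k^T\Delta\lambda_k+o(\alpha_k). \tag{5}
$$

By (2a), $p_k^T(y-x_k)\ge0$ for all $y\in\mathscr X$. Taking $y=x_{k+1}$ and $y=z_k$ shows that both contributions of $p_k$ to (5) are nonpositive.

By (2b) and $\mu_k\in\Lambda$, it holds that $(\lambda_{k+1}-\mu_k)^T(\Delta\lambda_k-\alpha_k\hat G_k)\le0$. Since $\lambda_{k+1}-\mu_k=\Delta\lambda_k-\Psi_k$, this gives

$$
-\Psi_k^T\Delta\lambda_k\le-\alpha_k\Psi_k^T\hat G_k+O(\alpha_k^2).
$$

Substitution in (5) yields (4). □

**Theorem 1** *In the setting above, under Assumptions 1–5, the primal iterates of algorithm (2) almost surely have a subsequence that converges to an optimal point of problem (1).*

As in [1], the subsequence and its limit may depend on the sample path.

*Proof* Since $\xi_k$ is a subgradient of $L(\cdot,\lambda_k,w_k)$ at $x_k$,

$$
u_k\ge L(x_k,\mu_k,w_k)-L(z_k,\lambda_k,w_k).
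$$

By strong duality, the optimal value $\mathscr F(z_k)+\frac\sigma2\|z_k-x_k\|^2$ of (3) is the minimum over $\mathscr X$ of $\mathscr L(\cdot,\mu_k)+\frac\sigma2\|\cdot-x_k\|^2$. It is therefore at most $\mathscr L(x_k,\mu_k)$. Also, $\mathscr L(z_k,\lambda_k)\le\mathscr F(z_k)$ because $z_k$ is feasible. Hence

$$
\bar u_k:=\mathbb E[u_k\mid\mathscr W_{k-1}]\ge\mathscr L(x_k,\mu_k)-\mathscr L(z_k,\lambda_k)\ge\frac\sigma2\|x_k-z_k\|^2. \tag{6}
$$

A martingale whose increments have summable second moments converges almost surely [8, Chapter 12]. This applies to $\sum_k\alpha_k(u_k-\bar u_k)$, because the $u_k$ are uniformly bounded and $\sum_k\mathbb E[\alpha_k^2]<\infty$. Summing (4) and using (6) thus gives, almost surely,

$$
\frac\sigma2\sum_{k=0}^K\alpha_k\|x_k-P(x_k)\|^2\le\sum_{k=0}^KD_k+\sum_{k=0}^K\varepsilon_k+O(1). \tag{7}
$$

Let $A_K:=\sum_{k=0}^K\alpha_k$, which tends to infinity. The first sum on the right of (7) is bounded above by Assumption 5, and the second is $o(A_K)$. It follows that $\liminf_k\|x_k-P(x_k)\|=0$. Since $\mathscr X$ is compact and $P$ is continuous, a subsequence of $\{x_k\}$ converges to a point $\bar x=P(\bar x)\in\mathscr C$.

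For $y\in\mathscr C$ and $t\in(0,1]$, comparing $\bar x$ with $\bar x+t(y-\bar x)$ in the definition of $P(\bar x)$ gives

$$
\mathscr F(\bar x)\le(1-t)\mathscr F(\bar x)+t\mathscr F(y)+\frac{\sigma t^2}2\|y-\bar x\|^2.
$$

Subtracting $(1-t)\mathscr F(\bar x)$, dividing by $t$ and letting $t\to0$ shows that $\mathscr F(\bar x)\le\mathscr F(y)$. Hence $\bar x$ is optimal. □

### 3.2 Drift Assumption

Assumption 5 is not used in deriving (7). Dividing (7) by $A_K$ shows that Theorem 1 remains true if this assumption is replaced with

$$
\liminf_{K\to\infty}\frac1{A_K}\sum_{k=0}^KD_k\le0\quad\text{almost surely},
$$

for a single $\sigma$ such that all $\lambda_k^\sigma$ lie in $\Lambda$. Only the total drift matters, and it may grow at any rate $o(A_K)$.

With bounded drift and smoother initial approximations, (7) also controls the whole sequence of iterates. This bears on a question raised in the conclusions of [1].

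**Corollary 1** *Suppose that, in addition to the hypotheses of Theorem 1, $\nabla\mathscr F_0$ and $J_0$ are Lipschitz on $\mathscr X$. Then the distance from $x_k$ to the optimal set of (1) tends to zero almost surely. If the optimal point is unique, $x_k$ converges to it almost surely.*

*Proof* Now $\nabla V$ is Lipschitz, so $\varepsilon_k=O(\alpha_k^2)$ in Lemma 3. With $b_k:=\|x_k-z_k\|^2$, inequality (7) gives $\sum_k\alpha_kb_k<\infty$, and Lemma 2 gives $\Delta b_k=O(\alpha_k)$. Any nonnegative sequence with these two properties tends to zero when $\sum_k\alpha_k=\infty$ [9, Lemma A.5]. Every cluster point of $\{x_k\}$ is therefore a fixed point of $P$, and hence optimal. Both claims follow from the compactness of $\mathscr X$. □

### 3.3 Comparison with the Original Proof

Table 1 shows what replaces each main step of [1].

**Table 1** Main steps of the two proofs

| Step | In [1] | Here |
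|---|---|---|
| Increments of $x_k$ and $x_k^\sigma$ | Two separate variational-inequality arguments (Lemma 3, Corollary 1) | One comparison of function values (Lemma 1) |
| Lyapunov inequality | Successive rearrangements and index shifts, with error estimates (Lemmas 4, 5) | One first-order expansion (5) |
| Lower bound on the gap | A nonnegativity argument, then a subgradient argument (Lemma 6) | Inequality (6) |
| Optimality of the limit | Diagonal extraction as $\sigma\to0$, with separate objective and feasibility estimates | A fixed point of $P$ for one $\sigma$ |

Two delicate points of [1] are also avoided. First, Lemma 1 there infers Lipschitz derivatives from Assumption 1, an inference that fails for $x^2+|x|^{3/2}$ on $[-1,1]$. Expansion (5) needs only continuous derivatives. Second, Lemma 6 there takes expectations after applying the drift bound, which requires that bound to be integrable. Inequality (7) holds path by path, so any almost-surely finite bound is enough.

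## 4 Conclusions

The convergence theorem of [1] has been proved under its original hypotheses by means of a perturbation bound, one first-order expansion and the martingale convergence theorem. The same argument allows a weaker drift condition. With bounded drift and Lipschitz derivatives of the initial approximations, it shows that almost surely all cluster points of the primal iterates are optimal. The drift condition is still a hypothesis on the trajectory, and finding conditions on the problem data that guarantee it is a natural next step.

## References

1. T. Tinoco De Rubira and G. Hug. Primal-dual stochastic hybrid approximation algorithm. Draft manuscript, Power Systems Laboratory, ETH Zurich.
2. H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3):400–407, 1951.
3. H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
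4. R.K. Cheung and W.B. Powell. SHAPE – A stochastic hybrid approximation procedure for two-stage stochastic programs. *Operations Research*, 48(1):73–79, 2000.
5. J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
6. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.
7. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.
8. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
9. J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. In *Advances in Neural Information Processing Systems*, 2013. arXiv:1306.4650.
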